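# STAGNATION OF NESTEROV-TODD STEPS NEAR THE CENTRAL PATH OF RANDOM MAX-CUT RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a polynomial lower bound for long-step Nesterov-Todd (NT) methods on the semidefinite relaxation of Max-Cut, valid for almost every graph on $n$ vertices. Start at or near a central point whose duality gap is a fixed fraction, strictly between zero and one, of an explicit critical value. Take NT steps with a common primal and dual step length of at most one and with centering parameters bounded away from one, keeping the iterates in a fixed wide neighborhood. Then, however these parameters are chosen, $n^{1/10-\epsilon}$ steps remove only a vanishing fraction of the gap. The proof determines the optimal value of the normalized barrier problem to within $o(n^{3/5})$. Mehrotra's second-order corrector and unequal step lengths are not covered.

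**Key words.** semidefinite programming, Nesterov-Todd direction, long-step method, iteration lower bound, random graph.

**AMS subject classifications.** 90C22, 90C51, 60B20

## 1. Introduction.

This paper concerns the number of iterations that interior-point methods need on a typical instance of a standard semidefinite programming (SDP) problem. Let $A$ be the adjacency matrix of a graph on $n$ vertices, chosen uniformly at random. The Max-Cut relaxation and its dual are

$$
(SDP)\qquad \min\ C\bullet X,\qquad \operatorname{diag}(X)=e,\quad X\succeq0,\tag{1}
$$

$$
(SDD)\qquad \max\ e^Ty,\qquad \operatorname{Diag}(y)+S=C,\quad S\succeq0.\tag{2}
$$

Here $e$ is the vector of ones and $C_{ij}=2A_{ij}/\sqrt n$ for $i\ne j$. The diagonal of $C$ only shifts the objective values. We eliminate $y$, so that the dual problem is to minimize $\operatorname{Tr}S$ over the matrices $S\succeq0$ with $S-C$ diagonal.

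At a strictly feasible pair $(X,S)$, let $\mu:=X\bullet S/n$ and let $W\succ0$ satisfy $WSW=X$. The Nesterov-Todd (NT) direction [12, 13] with centering parameter $\sigma$ is defined by

$$
\operatorname{diag}(\Delta X)=0,\qquad \Delta S\ \text{diagonal},\qquad W^{-1}\Delta XW^{-1}+\Delta S=\sigma\mu X^{-1}-S.\tag{3}
$$

An *NT step* of length $\alpha$ leads to $(X+\alpha\Delta X,S+\alpha\Delta S)$ and multiplies $\mu$ by $1-\alpha(1-\sigma)$.

Up to scalar factors, which do not affect NT steps, (1) is one of the test classes of Todd, Toh, and Tütüncü [15]; see also [8]. On graphs with 50 vertices, their predictor-corrector NT method gained ten digits in about eleven iterations. They recommended the NT direction for its robustness, having never seen it stagnate with very short steps.

Theory has not explained such iteration counts. The bound of Monteiro and Zhang [11] for long-step NT methods is $O(n)$ iterations per halving of the gap, whereas observed counts grow very slowly [17]. In linear programming (LP), a heuristic probabilistic analysis of Mizuno, Todd, and Ye [9] predicts $O(\ln n)$ iterations per halving in a wide neighborhood. The lower bounds of Todd and Ye [16] and of Allamigeon, Benchimol, Gaubert, and Joswig [1] use specially constructed LPs. One might therefore expect that stagnation needs contrived data, and that long-step methods take polylogarithmically many iterations on random graphs.

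We show that this expectation fails for NT steps taken from the central path. For $\nu>0$, define

$$
\Psi_\nu(X,S):=\sum_j\chi\big(\lambda_j(XS)/\nu\big),\qquad \chi(w):=w-1-\ln w .
$$

On feasible pairs, $\Psi_\nu$ vanishes only at the central point $(X(\nu),S(\nu))$. We write $\Psi(X,S)$ when $\nu=\mu$.

**THEOREM 1.1.** *Fix $\gamma,\epsilon\in(0,1/10)$. With probability tending to one, the graph has the following property. Let $(X_k,S_k)$ be any finite or infinite sequence of strictly feasible pairs generated by NT steps with $\sigma_k\in[0,1-\gamma]$ and $\alpha_k\in[0,1]$. Suppose that*

*(a) $\gamma\le\mu_0\le1-\gamma$, $\ \Psi(X_0,S_0)\le\sqrt n$, and $\lambda_{\max}(X_0S_0)\le1/\gamma$;*

*(b) $\lambda_{\min}(X_kS_k)\ge\gamma\mu_k$ for all $k$.*

*Then $\mu_k\ge(1-\epsilon)\mu_0$ for all $k\le n^{1/10-\epsilon}$.*

Condition (b) is the usual wide neighborhood. Condition (a) holds at every central point with $\gamma\le\mu_0\le1-\gamma$; the critical value in the abstract corresponds to $\mu=1$. The parameters may be chosen with full knowledge of the instance.

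The theorem also applies to large-update methods started above the critical value. Such a method takes NT steps with $\sigma_k\mu_k=\nu$ until $\Psi_\nu\le1$, and then multiplies $\nu$ by a fixed factor less than one. Suppose that it uses $\alpha_k\le1$ and respects (b). For small enough $\gamma$ and $\epsilon$, one of its phases begins at a point satisfying (a), and has $\sigma_k\le1-\gamma$ while $\mu_k\ge(1-\epsilon)\mu_0$. That phase alone takes more than $n^{1/10-\epsilon}$ steps.

The proof compares two distances. Between two central points with fixed parameters in $(0,1)$, the diagonal of $S$ must travel about $n^{4/5}$ in the $\ell_1$ norm. However, a constant fraction of the trace of $X$ is carried by a matrix of rank about $n^{2/5}$, and this limits one step to about $(n\cdot n^{2/5})^{1/2}=n^{7/10}$. The special form of (3) prevents a shortcut that leaves the vicinity of the path.

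The scale $n^{2/5}$ was found in the physics of vector spin glasses by Hastings [7] and by Aspelmeier and Moore [2]. Ranks of optimal solutions of random relaxations are the subject of the recent preprints [3, 14], which we do not use. Montanari and Sen [10] obtained the leading term of the optimal value, comparing graphs with Gaussian matrices by Lindeberg's method [5]. We use the same method at a finer scale. The iteration bound appears to be new.

Section 2 computes the optimal value of a penalized barrier problem. Section 3 describes points near the central path and bounds the length of a step in any direction. Section 4 proves Theorem 1.1, and Section 5 discusses its scope. An appendix lists the facts about random matrices that we need.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $M_+$ is the positive part of a symmetric matrix $M$. For a random quantity $\xi$, we write $\xi=\tilde O(a)$ if $\Pr(\|\xi\|>n^\zeta a)\le n^{-N}$ for all fixed $\zeta,N>0$ and all large $n$. Polynomially many such estimates, if uniform, hold simultaneously. We choose the diagonal of $C$ so that

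$$
C=H+ee^T/\sqrt n,\tag{4}
$$

where $H$ is symmetric and its entries on and above the diagonal are independent and uniform on $\{\pm n^{-1/2}\}$.

## 2. The barrier problem for a random graph.

### 2.1. A penalized barrier function.

Fix $\delta\in(0,1/40)$, and let

$$
s:=n^{-1/5+\delta},\qquad \phi(x):=\int_0^x s\arctan(u/s)\,du .
$$

This function is even and convex, and $\phi'(x)=x+O(|x|^3/s^2)$. Direct differentiation gives

$$
|\phi'|\le2s,\qquad 0<\phi''\le1,\qquad |\phi'''|\le2s^{-1}(\phi'')^{3/2},\qquad |\phi''''|\le6s^{-2}(\phi'')^2.\tag{5}
$$

For $\mu>0$, $\beta\ge0$, and a symmetric matrix $M$, let $F_M(\mu,\beta)$ be the minimum of

$$
f(S):=\operatorname{Tr}S-\mu\ln\det S+\beta\sum_i\phi(S_{ii}-2)
$$

over all $S\succ0$ with $S-M$ diagonal. The minimizer exists and is unique. For $M=C$ and $\beta=0$ it is $S(\mu)$.

**THEOREM 2.1.** *For fixed $\mu\in(0,1)$ and $\beta\ge0$,*

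$$
F_C(\mu,\beta)=2n-\mu n/2-c(\mu,\beta)\,n^{3/5}+o(n^{3/5})\tag{6}
$$

*in probability, where*

$$
c(\mu,\beta):=c_0\,\frac{(1-\mu)^{7/5}}{(2-\mu+\beta)^{2/5}},\qquad c_0:=\frac57\Big(\frac{15\pi}{2}\Big)^{2/5}.
$$

We first prove (6) for Gaussian data by constructing nearly optimal primal and dual matrices.

### 2.2. Gaussian weights.

Let $Z$ be drawn from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$. Let $L:=Z+2I$ have eigenvalues $\ell_1\le\dots\le\ell_n$ and eigenvectors $u_j$. The eigenvectors form a uniformly distributed orthonormal basis, independent of the eigenvalues. Put

$$
p:=\lfloor n^{0.43}\rfloor,\quad V:=[u_1\cdots u_p],\quad \Lambda:=\operatorname{Diag}(\ell_1,\dots,\ell_p),\quad P:=I-VV^T,\quad G:=\sum_{j>p}\frac{u_ju_j^T}{\ell_j}.
$$

With $\kappa:=2-\mu+\beta$, define

$$
\theta:=\Big(\frac{15\pi(1-\mu)}{2\kappa n}\Big)^{2/5},\quad Y:=\frac{\kappa n}{2}(\theta I-\Lambda)_+,\quad \tau:=\frac{\operatorname{Tr}Y}{n},\quad v:=\frac{2\|Y\|_F^2}{(\kappa n)^2}.
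$$

By property (A1) of the appendix, $\ell_1=\tilde O(n^{-2/3})$, and the number of $\ell_j$ below $x\in[0,1]$ is $\frac{2n}{3\pi}x^{3/2}(1+O(x))+\tilde O(1)$. Integrating once and twice gives

$$
\tau=1-\mu+\tilde O(n^{-0.4}),\qquad \kappa v/2=\big(\tfrac27+o(1)\big)(1-\mu)\theta,\qquad \|Y\|=O(n^{0.6}).\tag{7}
$$

Also by (A1), $\ell_j$ is of exact order $(j/n)^{2/3}$ for $j\ge p$, and

$$
\begin{gathered}
\bar g:=\operatorname{Tr}G/(n-p)=1+O(n^{-0.19}),\qquad \|G\|=O(n^{0.38}),\qquad \|G\|_F=O(n^{0.595}),\\
\textstyle\sum_{j>p}\ln\ell_j=n/2+O(p\ln n).
\end{gathered}\tag{8}
$$

We now condition on the eigenvalues. Write $V=\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is $n\times p$ with independent $N(0,1/n)$ entries. Given $\Gamma$, the remaining eigenvectors form a uniform orthonormal basis of the range of $P$. Denote the rows of $\Gamma$ and $V$ by $x_i^T$ and $a_i^T$, and set

$$
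d_i:=(x_i^TYx_i-\tau)/\kappa,\qquad D:=\operatorname{Diag}(d),\qquad \hat V:=V-GDV,\qquad \hat Y:=\hat VY\hat V^T.
$$

**LEMMA 2.2.** *The following estimates hold.*

*(a) $D=\tilde O(n^{-0.2})$, $\ \operatorname{Tr}D=\tilde O(n^{0.3})$, and $\|d\|^2=nv+\tilde O(n^{0.1})$.*

*(b) $V^TDV=(\theta I-\Lambda)_++\tilde O(n^{-0.485})$ and $V^TDGDV=vI+\tilde O(n^{-0.59})$.*

*(c) $G^{1/2}DG^{1/2}=\tilde O(n^{-0.01})$.*

*(d) Uniformly in $i$,*

$$
G_{ii}=\bar g+\tilde O(n^{-0.405}),\quad (GDG)_{ii}=d_i+\tilde O(n^{-0.39}),\quad \hat Y_{ii}=\tau+(\mu+\beta)d_i+\tilde O(n^{-0.21}).
$$

*Proof.* The $d_i$ are independent centered Gaussian quadratic forms of variance $v=O(n^{-0.4})$. Their $j$th absolute moments are $O(v^{j/2})$, which gives (a).

For (b), Gaussian moment formulas give

$$
\mathbb E\,\Gamma^TD\Gamma=\frac{2Y}{\kappa n},\qquad \mathbb E\,\Gamma^TD^2\Gamma=vI+\frac{8Y^2}{(\kappa n)^2}.
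$$

For $j=0,1,2$, the matrix $\Gamma^TD^j\Gamma=\sum_id_i^jx_ix_i^T$ is a sum of independent terms of size $\tilde O(n^{-0.2j}p/n)$, with matrix variance $O(n^{-0.4j}p/n)$. By (A4), it differs from its mean by $\tilde O(n^{-0.2j-0.285})$. In particular,

$$
(\Gamma^T\Gamma)^{-1/2}=I+\tilde O(n^{-0.285}).\tag{9}
$$

This proves the first part of (b). It also shows that $N:=PDV$ satisfies

$$
N^TN=V^TD^2V-(V^TDV)^2=vI+\tilde O(n^{-0.685}).
$$

By (A3) and (8), the compression of $G$ to the range of $N$ is $I+\tilde O(n^{-0.19})$. The second part follows.

For (c), let $U_a$ have the columns $u_j$ with $2^{a-1}p<j\le2^ap$. Apply (A3) to the frame $[U_1\cdots U_b]$ and the matrix $PDP$, whose trace is $\tilde O(n^{0.3})$. For $a\le b$, this gives

$$
U_a^TDU_b=\tilde O\big(n^{-0.2}(2^bp/n)^{1/2}\big).
$$

The two factors $G^{1/2}$ multiply this bound by $O(n^{0.19}(2^bp/n)^{-1/3})$. Hence each of the $O(\ln^2n)$ blocks of $G^{1/2}DG^{1/2}$ is $\tilde O(n^{-0.01})$.

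For (d), let $e_i$ be the $i$th unit vector and write $Ge_i=g_iPe_i+z_i$, with $z_i\perp Pe_i$. By (A3),

$$
g_i=\bar g+\tilde O(n^{-0.405}),\qquad \|z_i\|^2\le(G^2)_{ii}=\tilde O(n^{0.19}).
$$

Given $\Gamma$, the direction of $z_i$ is uniform in the orthogonal complement of $Pe_i$ and the columns of $V$. Thus (A3) also gives

$$
z_i^TDz_i=\tilde O(n^{-0.51}),\qquad Mz_i=\tilde O(n^{-0.405}\|M\|_F)\tag{10}
$$

for any matrix $M$ determined by $\Gamma$. Since $\|a_i\|^2=\tilde O(n^{-0.57})$, we have $P_{ii}=1+\tilde O(n^{-0.57})$ and $(PDP)_{ii}=d_i+\tilde O(n^{-0.77})$. Expanding $e_i^TGe_i$ and $(Ge_i)^TD(Ge_i)$ now gives the first two estimates.

For the third, (9) gives $a_i^TYa_i=\tau+\kappa d_i+\tilde O(n^{-0.255})$, and so $Ya_i=\tilde O(n^{0.3})$. Moreover,

$$
\hat V^Te_i=(1-g_id_i)a_i+g_iV^TDVa_i-V^TDz_i .
$$

By (b) and (10),

$$
Y^{1/2}V^TDVa_i=\tilde O(n^{-0.385}),\quad Y^{1/2}V^TDz_i=\tilde O(n^{-0.105}),\quad a_i^TYV^TDz_i=\tilde O(n^{-0.305}).
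$$

Therefore $\hat Y_{ii}=(1-g_id_i)^2(\tau+\kappa d_i)+\tilde O(n^{-0.21})$. The claim follows because $\kappa-2(1-\mu)=\mu+\beta$. □

**LEMMA 2.3.** *Equation (6) holds with $Z$ in place of $C$.*

*Proof.* Define

$$
\omega:=v-\theta+n^{-0.405},\quad S:=L+D+\omega I,\quad K_0:=G^{1/2}DG^{1/2},\quad K_1:=K_0+\omega G.
$$

By Lemma 2.2 and (8), both $K_0$ and $K_1$ are $\tilde O(n^{-0.01})$, and

$$
\|K_1-K_0\|_F=O(n^{0.195}),\quad \|K_0\|_F^2=\sum_id_i(GDG)_{ii}=nv+o(n^{3/5}),\quad \operatorname{Tr}K_1=n\omega+o(n^{3/5}).\tag{11}
$$

In particular, the compression of $S$ to the range of $P$ is positive definite. Its Schur complement in $S$ is

$$
\Sigma=\Lambda+\omega I+V^TDV-V^TDG^{1/2}(I+K_1)^{-1}G^{1/2}DV .
$$

The matrix $\hat V^TS\hat V$ is given by the same expression with $I-K_1$ in place of $(I+K_1)^{-1}$. By Lemma 2.2(b), each of these two matrices equals

$$
(\Lambda-\theta I)_++n^{-0.405}I+\tilde O(n^{-0.41}).
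$$

Hence $S\succ0$ and $\ln\det\Sigma=O(p\ln n)$. Since $Y(\Lambda-\theta I)_+=0$, we also have $\hat Y\bullet S=o(n^{3/5})$.

Expanding $\ln\det(I+K_1)$ to second order and using (8) and (11), we find

$$
\ln\det S=n/2+n\omega-nv/2+o(n^{3/5}).
$$

Further, $\operatorname{Tr}S=2n+n\omega+o(n^{3/5})$. Since $S_{ii}-2=d_i+\tilde O(n^{-0.4})$, we have $\sum_i\phi(S_{ii}-2)=nv/2+o(n^{3/5})$. Thus

$$
f(S)=2n-\mu n/2+n\big(\kappa v/2-(1-\mu)\theta\big)+o(n^{3/5}),
$$

which is the right-hand side of (6), by (7).

It remains to show that $S$ is nearly optimal. Let $B:=VV^T+G-GDG\succ0$. The same second-order expansion gives

$$
\Psi_1(B,S)=\tfrac12\|K_1-K_0\|_F^2+o(n^{3/5})=o(n^{3/5}).
$$

By Lemma 2.2(d), uniformly in $i$,

$$
b_i:=1+\beta\phi'(S_{ii}-2)-\mu B_{ii}=1-\mu\bar g+(\mu+\beta)d_i+o(n^{-0.2}).
$$

Put $a:=((1-\mu\bar g)/\tau)^{1/2}=1+O(n^{-0.19})$. The diagonal matrix $E$ with $E_{ii}:=(b_i/\hat Y_{ii})^{1/2}$ then satisfies $\|E-aI\|=o(n^{-0.2})$. The matrix $Y':=E\hat YE\succeq0$ has diagonal $b$, and

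$$
Y'\bullet S\le2a^2\,\hat Y\bullet S+2\|S\|\,\|E-aI\|^2\operatorname{Tr}\hat Y=o(n^{3/5}).
$$

Now let $S'\succ0$ with $S'-S$ diagonal. The convexity of $\phi$ and the inequality $\Psi_1(B,S')\ge0$ yield

$$
f(S')\ge f(S)+Y'\bullet(S'-S)-\mu\Psi_1(B,S)\ge f(S)-o(n^{3/5}).\qquad\square
$$

### 2.3. From Gaussian weights to graphs.

*Proof of Theorem 2.1.* Fix $\mu$ and $\beta$. The function $F_M$ is smooth and convex in the off-diagonal entries of $M$. At the minimizer, $X:=\mu S^{-1}$ satisfies $X_{ii}=1+\beta\phi'(S_{ii}-2)\le2$ for large $n$, and $\partial F_M/\partial M_{ij}=-2X_{ij}$. These derivatives are bounded, so the Efron-Stein inequality shows that $F_Z$ and $F_C$ have variance $O(n)$. By Lemma 2.3, it suffices to prove that $\mathbb EF_C-\mathbb EF_Z=o(n^{3/5})$.

Vary one entry $x=M_{ij}=M_{ji}$. Regard $f$ as a function of $x$ and $z:=\operatorname{diag}(S)$, and let $|h|^2:=f''[h,h]$. By (5) and the formulas for the derivatives of $\ln\det$,

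$$
f'''[h,h,h']=O(s^{-1}|h|^2|h'|),\qquad f''''[h,h,h,h]=O(s^{-2}|h|^4).
$$

Let $z(x)$ be the minimizer, and put $h:=(1,z'(x))$ and $h':=(0,z''(x))$. Differentiating the optimality condition shows that, for every $w$ with zero $x$-component,

$$
f''[h,w]=0,\qquad f''[h',w]=-f'''[h,h,w].
$$

The first equation gives $|h|^2\le f_{xx}=2(X_{ij}^2+X_{ii}X_{jj})/\mu=O(1)$. The second then gives $|h'|=O(s^{-1})$. Consequently, uniformly in $M$,

$$
\frac{d^4F_M}{dx^4}=f''''[h,h,h,h]+3f'''[h,h,h']=O(s^{-2})=O(n^{2/5}).
$$

Replace the off-diagonal entries of $Z$ by those of $H$, one at a time. Their first three moments agree, and their fourth moments are $O(n^{-2})$. Taylor's theorem therefore gives $\mathbb EF_H-\mathbb EF_Z=O(n^{2/5})$.

Finally, adding $ee^T/\sqrt n$ to the minimizer for $H$ shows that $F_C\le F_H+O(\sqrt n)$. In the other direction, convexity gives

$$
F_C\ge F_H-2n^{-1/2}\sum_{i<j}X_{ij},
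$$

where $X$ corresponds to $H$. The law of $H$ is invariant under conjugation by diagonal sign matrices, so $\mathbb EX_{ij}=0$ for $i\ne j$. Hence $\mathbb EF_C\ge\mathbb EF_H$. □

## 3. Points near the central path.

### 3.1. Typical graphs.

From now on, $\eta:=n^{-2/5}$ and $G:=(H+(2+\eta)I)^{-1}$. For a strictly feasible $S$, define

$$
t(S):=\frac{\operatorname{Tr}S-2n}{n^{3/5}},\qquad l(S):=\frac{\ln\det S-n/2}{n^{3/5}},\qquad q(S):=\frac{\sum_i\phi(S_{ii}-2)}{n^{3/5}}.
$$

There are events of probability tending to one on which the following properties hold.

- **(T1)** $\|H\|\le2+\eta/2$, $\ \ln\det G^{-1}=n/2+O(n^{3/5})$, $\ e^TGe\le2n$, and all entries of $G-mI$ have modulus at most $n^{-2/5+\delta}$, where $m=1-o(1)\le1$.
- **(T2)** $\xi^TH\xi\ge-1.7n$ for all $\xi\in\{\pm1\}^n$.
- **(T3)** The minimum of $t-\mu l+\beta q$ over strictly feasible $S$ tends to $-c(\mu,\beta)$, uniformly on compact subsets of $(0,1)\times[0,\infty)$.

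Property (T1) follows from (A1) and (A2). By Hoeffding's inequality, (T2) fails with probability at most $2^n\exp(-1.7^2n/4)=o(1)$. For (T3), apply Theorem 2.1 at all rational $(\mu,\beta)$ with a diagonal argument, and use the fact that the minimum is concave in $\mu$ and monotone in $\beta$.

The remaining arguments are deterministic. They concern an arbitrary sequence of matrices $H$ from these events, with $n\to\infty$. Constants may depend on $\gamma$ and $\delta$.

For feasible pairs, $X\bullet S=C\bullet X-\operatorname{Tr}C+\operatorname{Tr}S$. Hence $\Psi_\mu(X,S)$ is the sum of the two nonnegative terms

$$
\Psi^P_\mu(X):=\Psi_\mu(X,S(\mu)),\qquad \Psi^D_\mu(S):=\Psi_\mu(X(\mu),S)=\frac{\operatorname{Tr}S-\mu\ln\det S-F_C(\mu,0)}{\mu}.\tag{12}
$$

Let $\mathcal I:=[\gamma/2,1-\gamma]$. We call a strictly feasible $X$ *good at* $\mu\in\mathcal I$ if $\Psi^P_\mu(X)\le n^{3/5}$. We call $S$ good at $\mu$ if $\Psi^D_\mu(S)\le n^{3/5}$. A matrix is *good* if it is good at some $\mu\in\mathcal I$.

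We also use the even convex function $h(x):=\chi(1+|x|)$. It is of exact order $\min(x^2,|x|)$, and $h(x)\le\chi(1+x)$ for $x>-1$.

### 3.2. Dual points.

**LEMMA 3.1.** *If $S$ is good, then $t(S)$ and $l(S)$ are $O(1)$, and $\sum_ih(S_{ii}-2)=O(n^{3/5+\delta})$.*

*Proof.* By (12) and (T3), $t-\mu l=O(1)$ for some $\mu\in\mathcal I$. Also, $t-\mu'l$ is bounded below for $\mu'=\gamma/4$ and for $\mu'=1-\gamma/2$. This bounds $l$, and hence $t$.

Write $S-G^{-1}=\operatorname{Diag}(z)+ee^T/\sqrt n$. Then $z_i=S_{ii}-2+O(\eta)$, so $e^Tz=O(n^{3/5})$ and $\|z\|_1=O(n)$. By (T1),

$$
\Psi_1(G,S)=\sum_iG_{ii}z_i+e^TGe/\sqrt n-\ln\det(GS)=O(n^{3/5+\delta}).
$$

Since $G\succeq I/5$, each singular value of $G^{1/2}(S-G^{-1})G^{1/2}$ is at least one fifth of the corresponding singular value of $S-G^{-1}$. The eigenvalues of a symmetric matrix majorize its diagonal, so

$$
\Psi_1(G,S)\ge\sum_ih\big((S-G^{-1})_{ii}/5\big).
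$$

The last claim follows. □

Given good $S$ and $S'$, define

$$
J:=\{i:|S_{ii}-2|\le1,\ |S'_{ii}-2|\le1\},\qquad \mathcal U:=\{x:\ x_i=0\text{ for }i\notin J,\ e^Tx=0\}.
$$

By Lemma 3.1,

$$
n-|J|+\sum_{i\notin J}|S_{ii}-2|+\sum_{i\in J}(S_{ii}-2)^2=O(n^{3/5+\delta}),\tag{13}
$$

and likewise for $S'$. By (4) and (T1),

$$
x^TSx\le6\|x\|^2\quad\text{and}\quad x^TS'x\le6\|x\|^2\qquad\text{for }x\in\mathcal U.\tag{14}
$$

**LEMMA 3.2.** *If $S$ is good at $\mu$, then*

$$
\big|q(S)^{1/2}-q(S(\mu))^{1/2}\big|\le O\big(n^{-3/10}\,\Psi^D_\mu(S)^{1/2}\big)+o(1).
$$

*Proof.* Take $S':=S(\mu)$ and $\Delta:=S-S'$. Then $\Psi^D_\mu(S)\ge\sum_jh(\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $(S')^{-1}\Delta$.

Suppose that $j+1$ of the entries $\Delta_{ii}$, $i\in J$, are at least $x>0$. The corresponding coordinate subspace meets $\mathcal U$ in dimension $j$. By (14) and the minimax principle, at least $j$ of the eigenvalues are at least $x/6$. The same holds for $-\Delta$. Since $|\Delta_{ii}|\le2$ on $J$, we obtain

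$$
\sum_{i\in J}\Delta_{ii}^2=O\big(1+\Psi^D_\mu(S)\big).
$$

The function $\sqrt{2\phi}$ is 1-Lipschitz, because $\phi''\le1$. The indices outside $J$ contribute $O(sn^\delta)=o(1)$ to $q$, by (5) and (13). The triangle inequality completes the proof. □

We can now identify the limits of $t$ and $q$ along the path. With subscripts denoting partial derivatives, let

$$
t_*(\mu):=\mu c_\mu(\mu,0)-c(\mu,0),\qquad q_*(\mu):=-c_\beta(\mu,0)=\frac{2c_0}{5}\Big(\frac{1-\mu}{2-\mu}\Big)^{7/5}.
$$

The function $q_*$ is strictly decreasing. Substituting the formula for $c$ shows that

$$
t_*(\mu)+\beta q_*(\mu)=-\frac{c(\mu,0)}{1-\mu}=-c(0,\beta)\qquad\text{when }\beta=\frac{\mu}{1-\mu}.\tag{15}
$$

**LEMMA 3.3.** *Let $\mu\in\mathcal I$, possibly depending on $n$.*

*(a) If $\Psi^D_\mu(S)=o(n^{3/5})$, then $t(S)=t_*(\mu)+o(1)$ and $q(S)=q_*(\mu)+o(1)$.*

*(b) If $S$ is good and $q(S)\le q_*(\mu)+o(1)$, then $t(S)\ge t_*(\mu)-o(1)$.*

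*Proof.* In (a), we have $t-\mu l=-c(\mu,0)+o(1)$, while (T3) gives

$$
t-\mu'l+\beta q\ge-c(\mu',\beta)-o(1).\tag{16}
$$

Take $\beta=0$ and let $\mu'$ approach $\mu$ from either side, after letting $n\to\infty$. This gives $l=c_\mu(\mu,0)+o(1)$, and hence the value of $t$. Taking $\mu'=\mu$ and letting $\beta\downarrow0$ gives $q\ge q_*(\mu)-o(1)$.

For the reverse inequality, fix a small $\beta>0$ and let $S_\beta$ attain $F_C(\mu,\beta)$. By (T3),

$$
\mu n^{-3/5}\Psi^D_\mu(S_\beta)+\beta q(S_\beta)=\beta q_*(\mu)+O(\beta^2)+o(1).
$$

Both terms on the left are nonnegative. Thus $S_\beta$ is good at $\mu$, and $q(S_\beta)\le q_*(\mu)+O(\beta)+o(1)$. Lemma 3.2, applied to $S$ and to $S_\beta$, gives

$$
q(S)^{1/2}\le q(S_\beta)^{1/2}+O(\sqrt\beta)+o(1).
$$

Letting $\beta\downarrow0$ proves (a).

For (b), use (16) with $\beta=\mu/(1-\mu)$. Since $l(S)=O(1)$, we may let $\mu'\downarrow0$ and conclude that $t(S)\ge-c(0,\beta)-\beta q_*(\mu)-o(1)$. Now apply (15). □

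### 3.3. Primal points.

Let $r:=\lceil n^{2/5+3\delta}\rceil$. The next lemma finds a part of $X$ of low rank that is spread over any prescribed large set of coordinates.

**LEMMA 3.4.** *Let $X$ be good at $\mu$. Then $\lambda_{\max}(XG^{-1})=O(n^{3/5})$. For every index set $T$ with $|T|\ge n^{4/5}$, there is a matrix $Y$ of rank at most $2r$ such that $0\preceq Y\preceq X$ and, uniformly in $T$,*

$$
\sum_{i\in T}Y_{ii}\ge(1-\mu-o(1))|T|,\qquad \sum_{i=1}^n|Y_{ii}-(1-\mu)|=o(n).\tag{17}
$$

*Proof.* The matrix $\hat S:=G^{-1}+ee^T/\sqrt n$ is strictly feasible. By (T1) and (T3), $\Psi^D_\mu(\hat S)=O(n^{3/5})$. With $\bar X:=G^{-1/2}XG^{-1/2}/\mu$, it follows that

$$
\sum_j\chi(\lambda_j(\bar X))\le\Psi_\mu(X,\hat S)+\ln\big(1+e^TGe/\sqrt n\big)=O(n^{3/5}).\tag{18}
$$

This proves the first claim.

Let $w_i:=G^{1/2}e_i$ and $N_T:=\sum_{i\in T}w_iw_i^T$. The nonzero eigenvalues of $N_T$ are those of the principal submatrix $G_{TT}$. By (T1), the $(r+1)$st largest is at most

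$$
1+\|G_{TT}-mI\|_F/\sqrt r\le2|T|\,n^{-3/5-\delta/2}.\tag{19}
$$

This also applies to the full index set, for which $N_T=G$.

Let $\mathcal F$ be spanned by the $r$ leading eigenvectors of $N_T$ and the $r$ leading eigenvectors of $G$. Let $P$ be the orthogonal projector onto $\mathcal F^\perp$. Let $\bar B$ be the Schur complement of the $\mathcal F$-block of $\bar X$, extended by zero on $\mathcal F$. Then $0\preceq\bar B\preceq\bar X$, and $\bar X-\bar B$ has rank at most $2r$. We take $Y:=X-\mu G^{1/2}\bar BG^{1/2}$.

On $\mathcal F^\perp$, the inverse of $\bar B$ is a compression of $\bar X^{-1}$. By interlacing and (18), $E:=\bar B-P$ satisfies $\sum_jh(\lambda_j(E))=O(n^{3/5})$. With $\zeta:=n^{-\delta/4}$, we therefore have $\pm E\preceq\zeta P+E'$ for some $E'\succeq0$ that vanishes on $\mathcal F$ and has trace $O(n^{3/5}/\zeta)$. By (19),

$$
\sum_{i\in T}|w_i^TEw_i|\le\zeta\operatorname{Tr}N_T+N_T\bullet E'=o(|T|),
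$$

and the same holds for the full index set.

Finally, $Y_{ii}=1-\mu w_i^TPw_i-\mu w_i^TEw_i$. Here $w_i^TPw_i\le G_{ii}=1+o(1)$, and

$$
\sum_i(G_{ii}-w_i^TPw_i)=G\bullet(I-P)\le2r\|G\|=o(n).
$$

Both parts of (17) follow. □

### 3.4. The length of a step.

**THEOREM 3.5.** *Let $X$, $S$, and $S'$ be good, and suppose that $\lambda_{\max}(X(S+S'))\le3/\gamma$. Then*

$$
\|\operatorname{diag}(S'-S)\|_1=O(n^{7/10+2\delta}),\qquad |q(S')-q(S)|=O(n^{-1/10+3\delta}).
$$

*Proof.* Put $M:=S+S'$ and $\Delta:=S'-S$. Since $-M\preceq\Delta\preceq M$, we have $\Delta M^{-1}\Delta\preceq M$.

For $n^{4/5}\le j\le|J|$, let $T$ consist of the $j$ indices in $J$ with the largest $|\Delta_{ii}|$. Take $Y=RR^T$ from Lemma 3.4. Then

$$
\operatorname{Tr}(R^T\Delta M^{-1}\Delta R)\le Y\bullet M\le2r\,\lambda_{\max}(XM)=O(r).
$$

By (14), $x^TM^{-1}x=\max_u(2u^Tx-u^TMu)$ is at least one twelfth of the squared norm of the projection of $x$ onto $\mathcal U$. Apply this to the columns of $\Delta R$. If $R_i^T$ denotes the $i$th row of $R$, and $z$ is the average of the vectors $\Delta_{ii}R_i$ over $J$, we get

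$$
\sum_{i\in J}\|\Delta_{ii}R_i-z\|^2=O(r).\tag{20}
$$

We claim that $n\|z\|^2\le r\ln n$ for large $n$. Suppose not, and let $X$ be good at $\mu$. By (13), (17), and (20), all but $o(n)$ of the vectors $R_i$ make an angle $o(1)$ with $z$ or $-z$ and have squared norm $1-\mu+o(1)$. All of them have norm at most one. Hence $x:=Rz/\|z\|$ lies within $o(\sqrt n)$ of $\sqrt{1-\mu}\,\xi$ for some $\xi\in\{\pm1\}^n$. By (T2),

$$
x^TG^{-1}x\ge\big(0.3(1-\mu)-o(1)\big)n.
$$

But $xx^T\preceq X$, so $x^TG^{-1}x\le\lambda_{\max}(XG^{-1})=O(n^{3/5})$. This contradiction proves the claim.

It now follows from (20) that $\sum_{i\in T}\Delta_{ii}^2Y_{ii}=O(r\ln n)$. By (17), the $j$th largest $|\Delta_{ii}|$ in $J$ is $O((r\ln n/j)^{1/2})$. The sum over $j\ge n^{4/5}$ is therefore

$$
O\big((nr\ln n)^{1/2}\big)=O(n^{7/10+2\delta}).
$$

By (13) and the Cauchy-Schwarz inequality, the remaining indices in $J$ contribute $O(n^{7/10+\delta/2})$. Those outside $J$ contribute $O(n^{3/5+\delta})$. This proves the first estimate, and the second follows from $|\phi'|\le2s$. □

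This already gives a lower bound for iterates that stay near the path, whatever their search direction.

**COROLLARY 3.6.** *Fix $\gamma,\epsilon\in(0,1/10)$. With probability tending to one, every sequence of strictly feasible pairs with*

$$
\gamma\le\mu_k\le1-\gamma,\qquad \Psi(X_k,S_k)\le\sqrt n,\qquad \lambda_{\max}\big(X_k(S_k+S_{k+1})\big)\le3/\gamma
$$

*for all $k$ satisfies $|\mu_k-\mu_0|\le\epsilon$ for $k\le n^{1/10-\epsilon}$.*

*Proof.* Take $\delta:=\epsilon/4$. Theorem 3.5 gives $q(S_k)-q(S_0)=o(1)$. By Lemma 3.3(a), $q_*(\mu_k)-q_*(\mu_0)=o(1)$. The result follows because $q_*$ is continuous and strictly decreasing. □

## 4. Stagnation of the NT method.

In a wide neighborhood, $\Psi$ can be of order $n$, so Corollary 3.6 does not apply directly. We show that NT steps can increase $\Psi$ substantially only by improving the dual objective. Lemma 3.3(b) and Theorem 3.5 prevent such an improvement.

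### 4.1. One NT step.

We use the scaling of [15, Section 4.1], which takes $X$ and $S$ to the same diagonal matrix. Write this matrix as $\sqrt\mu\,D$, and write the scaled directions as $\sqrt\mu\,P$ and $\sqrt\mu\,Q$. Then $D^2$ has the eigenvalues of $XS/\mu$, and (3) gives

$$
P+Q=R:=\sigma D^{-1}-D,\qquad P\bullet Q=0.\tag{21}
$$

**LEMMA 4.1.** *Consider a sequence as in Theorem 1.1. Let $(X,S)$ be an iterate, and let $(X',S')$ be the point at step length $\alpha$ on the segment to the next iterate. Then*

$$
\lambda_{\max}(X(S+S'))\le3/\gamma.\tag{22}
$$

*If $X'\bullet S'/n\ge\mu_0/2$, then*

$$
\Psi(X',S')\le\Psi(X,S)+c_1(\operatorname{Tr}S-\operatorname{Tr}S')+c_2\,\alpha\,\Psi(X,S),\tag{23}
$$

*where $c_1,c_2>0$ depend only on $\gamma$.*

*Proof.* Assume inductively that $\lambda_{\max}(XS)\le1/\gamma$. By condition (b) and $\mu\le1$, both $\sqrt\mu\,D$ and $\sqrt\mu\,\sigma D^{-1}$ are at most $\gamma^{-1/2}I$. By (21), the scaled versions $\bar X'$ and $\bar S'$ of the new matrices satisfy

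$$
\bar X'+\bar S'=\sqrt\mu\,\big((2-\alpha)D+\alpha\sigma D^{-1}\big)\preceq2\gamma^{-1/2}I.\tag{24}
$$

Hence $\lambda_{\max}(XS')\le2/\gamma$, and

$$
\lambda_{\max}(X'S')\le\lambda_{\max}\big(\bar X'(2\gamma^{-1/2}I-\bar X')\big)\le1/\gamma.
$$

This completes the induction and proves (22).

Now suppose that $X'\bullet S'/n\ge\mu_0/2$. Then $\mu\ge\gamma/2$ and $\rho:=1-\alpha(1-\sigma)\ge1/2$. The matrices $D$ and $D^{-1}$ are bounded. Writing $\psi:=\Psi(X,S)=-\ln\det D^2$, we thus have $\|D^2-I\|_F^2=O(\psi)$.

We next check that $D+\alpha P$ and $D+\alpha Q$ are bounded below by a positive multiple of $I$ that depends only on $\gamma$. If the whole step multiplies $\mu$ by at least $1/4$, this holds at its endpoint by condition (b) and (24), and then on the segment by convexity. Otherwise $\alpha$ is at most two thirds of the whole step length, and both matrices are at least $D/3$.

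Let $B:=D+\alpha R$, so that $D+\alpha P=B-\alpha Q$. The matrix $BD/\rho$ is a convex combination of $D^2$ and $I$. Therefore $B^{-1}$ is bounded, and

$$
-\ln\det(BD/\rho)\le\psi,\qquad \|(BD)^{-1}-\rho^{-1}I\|_F=O(\sqrt\psi).
$$

Taylor's theorem gives

$$
\begin{aligned}
\Psi(X',S')&=n\ln\rho-\ln\det(B-\alpha Q)-\ln\det(D+\alpha Q)\\
&\le\psi+\alpha(B^{-1}-D^{-1})\bullet Q+O(\alpha^2\|Q\|_F^2).
\end{aligned}
$$

Since $B^{-1}-D^{-1}=-\alpha R(BD)^{-1}$, $\|R\|=O(1)$, and $R\bullet Q=\|Q\|_F^2$, it follows that

$$
\Psi(X',S')\le\psi+O\big(\alpha^2(\|Q\|_F^2+\psi)\big).\tag{25}
$$

On the other hand, (21) gives

$$
-(1-\sigma)D\bullet Q=\|Q\|_F^2-\sigma(D^{-1}-D)\bullet Q\ge\tfrac12\|Q\|_F^2-O(\psi).
$$

Because $\Delta S$ is diagonal, $\operatorname{Tr}\Delta S=X\bullet\Delta S=\mu D\bullet Q$. Using $\gamma\le1-\sigma\le1$, we obtain

$$
\operatorname{Tr}S-\operatorname{Tr}S'\ge\tfrac{\gamma}{4}\,\alpha\|Q\|_F^2-O(\alpha\psi).
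$$

Together with (25) and $\alpha\le1$, this proves (23). □

### 4.2. The lower bound.

*Proof of Theorem 1.1.* Take $\delta:=\epsilon/4$. Suppose that, for infinitely many $n$, some matrix $H$ from the events of Section 3.1 admits a sequence that violates the conclusion.

Follow the polygonal path through the iterates until the first point at which

$$
\mu=(1-\epsilon)\mu_0\qquad\text{or}\qquad\Psi=n^{3/5}.
$$

Shorten the last step to end there, and call this point $(X_K,S_K)$. Then $K\le n^{1/10-\epsilon}$, and $X_k$ and $S_k$ are good at $\mu_k$ for all $k\le K$.

By Lemma 3.3(a), $t(S_0)=t_*(\mu_0)+o(1)$ and $q(S_0)=q_*(\mu_0)+o(1)$. By (22), Theorem 3.5 applies to every step. Hence, uniformly in $k\le K$,

$$
q(S_k)=q(S_0)+O(n^{-\delta})=q_*(\mu_0)+o(1).\tag{26}
$$

Lemma 3.3(b) now gives $t(S_k)\ge t_*(\mu_0)-o(1)$, that is,

$$
\operatorname{Tr}S_0-\operatorname{Tr}S_k\le o(n^{3/5}).
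$$

Write $\psi_k:=\Psi(X_k,S_k)$. Summing (23), in which the traces telescope, we find

$$
\psi_k\le o(n^{3/5})+c_2\sum_{j<k}\alpha_j\psi_j .
$$

Since $\mu_{j+1}\le(1-\gamma\alpha_j)\mu_j$ and $\mu_K\ge\mu_0/2$, we have $\sum_{j<K}\alpha_j\le(\ln2)/\gamma$. The discrete Gronwall inequality yields $\psi_K=o(n^{3/5})$.

The path must therefore have stopped with $\mu_K=(1-\epsilon)\mu_0$. Lemma 3.3(a) applies to $S_K$ and gives

$$
q(S_K)=q_*\big((1-\epsilon)\mu_0\big)+o(1).
$$

Since $q_*$ is continuous and strictly decreasing and $\gamma\le\mu_0\le1-\gamma$, this contradicts (26). □

## 5. Remarks.

- Theorem 1.1 does not conflict with the experiments in [15]. It is asymptotic, and $n^{1/10}$ is less than $1.5$ for $n=50$ and about $2.5$ for $n=10^4$. Such growth is hard to distinguish from logarithmic growth in computations.
- The predictor-corrector algorithm of [15] adds a second-order term to (3), uses different primal and dual step lengths, and enforces no neighborhood. We have not proved a lower bound for it. Corollary 3.6 applies to it only while its iterates satisfy the hypotheses stated there.
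- Theorem 1.1 says nothing about a run that never meets condition (a). A fast run of NT steps with the stated parameters and neighborhood must avoid all such points, so it must avoid becoming well centered just where $\gamma\le\mu\le1-\gamma$.
- We have not proved a matching upper bound, so the exponent $1/10$ is not claimed to be optimal.

## Appendix.

We collect the probabilistic tools used above. Let $\varrho(x):=\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. It satisfies $\int\varrho(x)(2+x)^{-1}dx=1$ and $\int\varrho(x)\ln(2+x)\,dx=1/2$.

**(A1) Eigenvalue rigidity** [6]. The $j$th smallest eigenvalue of $H$, or of $Z$, differs from the $j/n$ quantile of $\varrho$ by $\tilde O(n^{-2/3}\min(j,n+1-j)^{-1/3})$. Uniformly in $x$, the number of eigenvalues below $x$ is $n\int_{-\infty}^x\varrho+\tilde O(1)$.

**(A2) The isotropic law outside the spectrum** [4]. Let $\eta=n^{-2/5}$ and $m:=\int\varrho(x)(2+\eta+x)^{-1}dx$. Uniformly in deterministic unit vectors $u$ and $w$,

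$$
u^T(H+(2+\eta)I)^{-1}w=m\,u^Tw+\tilde O(n^{-1/2}\eta^{-1/4}).
$$

**(A3) Random frames.** Let $n/2\le n'\le n$, let $U$ be a uniformly distributed $n'\times j$ matrix with orthonormal columns, and let $M$ be a fixed symmetric matrix. Then

$$
U^TMU=\frac{\operatorname{Tr}M}{n'}\,I+\tilde O\Big(\frac{\sqrt j\,\|M\|_F+j\|M\|}{n}\Big).
$$

To see this, let $M_0$ be the traceless part of $M$. For a fixed unit vector $x$, the vector $Ux$ is distributed as $g/\|g\|$ with $g$ standard Gaussian. By the Hanson-Wright inequality [18], $|g^TM_0g|=O(\sqrt u\,\|M\|_F+u\|M\|)$ except with probability $2\exp(-u)$. Also, $\|g\|^2$ exceeds a small constant times $n$ except with probability $\exp(-10n)$. Take $u=jn^\zeta$ and use a $1/4$-net of at most $9^j$ unit vectors $x$.

**(A4) The matrix Bernstein inequality** [18]. Let $M_1,\dots,M_n$ be independent symmetric matrices of order at most $n$, with $\|M_i\|\le a$ and $\|\sum_i\mathbb EM_i^2\|\le b^2$. Then $\sum_i(M_i-\mathbb EM_i)=\tilde O(a+b)$. For the Gaussian polynomials in Lemma 2.2, truncation shows that $M_i=\tilde O(a)$ suffices.

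## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.*, 2 (2018), pp. 140–178.

[2] T. Aspelmeier and M. A. Moore, Generalized Bose-Einstein phase transition in large-$m$ component spin glasses, *Phys. Rev. Lett.*, 92 (2004), 077201.

[3] A. Bhardwaj and V. Narayanan, Optimal solution ranks in the Max-Cut semidefinite relaxation, arXiv:2610.34324.

[4] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin, Isotropic local laws for sample covariance and generalized Wigner matrices, *Electron. J. Probab.*, 19 (2014), no. 33.

[5] S. Chatterjee, A generalization of the Lindeberg principle, *Ann. Probab.*, 34 (2006), pp. 2061–2076.

[6] L. Erdős, H.-T. Yau, and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, *Adv. Math.*, 229 (2012), pp. 1435–1515.

[7] M. B. Hastings, Ground state and spin-glass phase of the large-$N$ infinite-range spin glass via supersymmetry, *J. Stat. Phys.*, 99 (2000), pp. 171–217.

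[8] C. Helmberg, F. Rendl, R. Vanderbei, and H. Wolkowicz, An interior-point method for semidefinite programming, *SIAM J. Optim.*, 6 (1996), pp. 342–361.

[9] S. Mizuno, M. J. Todd, and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, *Math. Oper. Res.*, 18 (1993), pp. 964–981.

[10] A. Montanari and S. Sen, Semidefinite programs on sparse random graphs and their application to community detection, in *Proc. 48th ACM Symposium on Theory of Computing*, 2016, pp. 814–827.

[11] R. D. C. Monteiro and Y. Zhang, A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming, *Math. Programming*, 81 (1998), pp. 281–299.

[12] Yu. Nesterov and M. J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.*, 22 (1997), pp. 1–42.

[13] Yu. Nesterov and M. J. Todd, Primal-dual interior-point methods for self-scaled cones, *SIAM J. Optim.*, 8 (1998), pp. 324–364.

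[14] Optimal rank and stability of random semidefinite programs, preprint, arXiv:2612.48601.

[15] M. J. Todd, K. C. Toh, and R. H. Tütüncü, On the Nesterov-Todd direction in semidefinite programming, *SIAM J. Optim.*, 8 (1998), pp. 769–796.

[16] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.*, 62 (1996), pp. 233–252.

[17] L. Vandenberghe and S. Boyd, Semidefinite programming, *SIAM Rev.*, 38 (1996), pp. 49–95.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.
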